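\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{Sensorless Levitation of Spinning and Flexible Bodies: A Static Test for Single-Axis Actuators and a Spin Threshold for Coupled Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the state of a magnetically levitated structure can be recovered from voltages and currents along every motion in a compact operating range, with no excitation condition and no signal injection. The mechanics is linear, the magnetic characteristics are known, and the load is known up to harmonic terms. For biased single-axis actuators acting on independent coordinates the answer is complete. A robust observer exists if and only if the structure is detectable from position sensors at the actuators and its net static stiffness is nonsingular throughout the range. In that case we construct a finite-dimensional, time-invariant, globally exponentially convergent observer. It allows any constant spin, flexible modes, unknown unbalance, saturation and unknown resistances. Its flux part needs no model of the inertia or the damping, and can replace the position sensors of any smooth exponentially stabilizing controller, provided its initial error is small. For windings that couple several axes, the dynamics does matter. A rigid rotor whose position is determined by flux and current, with gyroscopic rate $g$ and mass-normalized negative stiffness at least $\kappa$, admits an observer if $g<2\sqrt\kappa$. This bound is sharp over the class: for every $g\ge2\sqrt\kappa$ a two-winding bearing has whirling motions that no observer can tell apart.
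\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

A magnetic suspension is called sensorless, or self-sensing, if it is controlled from the voltages and currents of its coils. \cite{VIS} showed that this is possible for a linearized single-axis model. The robustness limits of such designs, and the benefit of periodic operation, are analyzed in \cite{MAS}. For the nonlinear model of the levitated ball, \cite{BALL} estimate the flux with a parameter estimation-based observer (PEBO) and then recover position and speed. Their observer converges if a certain determinant is not square integrable. The companion paper \cite{AUT} points out that this can hardly be expected in regulation.

Other nonlinear designs also need informative signals. \cite{YI18} inject a probing voltage, and \cite{PYR} assume persistent excitation. For a single-axis bearing, \cite{ZAR} impose a non-square-integrability condition, and \cite{YI26} require interval excitation of a polynomial lifting of the model. The levitation models in all these works have unsaturated magnets and a rigid body without gyroscopic forces. A machine on magnetic bearings, however, spins, bends and is out of balance. We know of no result that decides whether such a machine has a global sensorless observer.

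We answer this question for linear mechanical structures with known magnetic characteristics and known non-harmonic load, moving in a compact operating range.

\begin{itemize}
\item Suppose that each actuator is biased and acts along one coordinate, and that these coordinates are independent. Then a robust observer exists \emph{if and only if} the linearization at every equilibrium is detectable. Beyond what position sensors would require, this is a test on the static stiffness, in which mass, damping and spin do not appear (Proposition~\ref{pro4}). The observer is finite-dimensional, time-invariant and globally exponentially convergent, and it estimates the resistances (Propositions~\ref{pro1}--\ref{pro3}). A free flexible rotor on five ordinary bearing axes always passes the static test.
\item Under the static test, an estimator with no model of the inertia or the damping can replace the position sensors of a given exponentially stabilizing controller. Exponential stability is kept. Transients from compact sets are recovered if the initial estimation error is small (Proposition~\ref{pro5}).
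\item For windings that couple several axes, detectability of the linearizations is not sufficient. For rigid rotors with a given negative stiffness we find the exact spin up to which an observer is guaranteed to exist (Proposition~\ref{pro6}).
\end{itemize}

From PEBO \citep{PEBO,BALL} we take the idea of treating the flux error as a parameter. We estimate it from the time average of the force balance. For single-axis actuators, the Jacobians of this regression lie in a \emph{convex} set of nonsingular matrices, so the average stays invertible whatever the motion. The inversion argument is of the kind used for nonlinear resistor networks by \cite{SAN}. It takes the place of the monotonicity often assumed for nonlinear regressions, as in \cite{LIU}. Sampling the parameter on a grid is familiar from multi-observer designs \citep{CHO}. The spin threshold is the classical one for gyroscopic stabilization \citep{MER}; what we add is its role in sensorless observation.

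Section~\ref{sec2} gives the model and the problem. Sections~\ref{sec3} and~\ref{sec4} treat the observer and the controller for single-axis actuators. Section~\ref{sec5} deals with coupled windings, and Section~\ref{sec6} lists what remains open.

\textbf{Notation.} $|\cdot|$ denotes the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ the supremum over time, and $\jmath$ the imaginary unit. The letters $a$ and $c$ stand for positive constants that do not depend on the motion and may change from line to line. Differential inequalities hold almost everywhere.

\section{Model and Problem Formulation}
\label{sec2}

The mechanical part is
\begin{equation}
\label{mech}
\begin{aligned}
&M\ddot q+D\dot q+Kq=C^\top F+f+Ew,\\
&\dot w=Sw,\qquad Y=Cq .
\end{aligned}
\end{equation}
Here $q\in\rea^n$, the vector $Y\in\rea^m$ contains the displacements at the magnets, $F\in\rea^m$ the magnetic forces, and $f(t)$ is a known load. The matrix $M$ is symmetric positive definite. The matrices $D$ and $K$ are arbitrary, and the skew part of $D$ represents the spin. The unknown signal $w$, which may be absent, models harmonic loads such as unbalance. We require $S$ to be invertible.

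With $\xi:=\col(q,\dot q,w)$, we write \eqref{mech} as
\[
\dot\xi=A\xi+B(C^\top F+f),\qquad Y=H\xi .
\]
The generalized momentum $p:=M\dot q+Dq-ES^{-1}w=:P\xi$ satisfies
\begin{equation}
\label{bal}
\dot p=C^\top F+f-Kq .
\end{equation}

The fluxes $\lambda$, currents $i$ and voltages $u$ are related through a known co-energy $W(Y,i)$:
\begin{equation}
\label{elec}
\dot\lambda=u-Ri,\quad \lambda=\nabla_iW(Y,i),\quad F=\nabla_YW(Y,i),
\end{equation}
where $R$ is diagonal. We fix a compact \emph{operating range} $\cY\times\cI$. On a neighborhood of it, $W$ is of class $C^3$ and $\nabla_i^2W>0$. No particular formula is assumed for $W$, so it may include saturation, leakage, fringing and permanent magnets. A motion is \emph{admissible} if $u$ and $f$ are locally bounded and $(Y,i)$ stays in the operating range. An \emph{equilibrium} is a constant admissible motion, held by a suitable constant load.

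\noindent\textbf{State Observer Problem.} The available signals are $i$, $u+d_u$ and $f+d_f$, where $d:=\col(d_u,d_f)$ is a bounded error. Find a causal estimator such that, along every admissible motion on $[0,\infty)$,
\begin{equation}
\label{robust}
\limsup_{t\to\infty}|\hat\xi(t)-\xi(t)|\le c\|d\|_\infty .
\end{equation}

We call such an estimator a \emph{robust observer}. It also recovers the fluxes, through \eqref{elec}. In the observer equations we write $u$ and $f$ for the available signals, and we account for $d$ in the proofs.

Sections~\ref{sec3} and~\ref{sec4} use the following structure.

\noindent\textbf{Assumption A1} (biased single-axis actuators). We have $W=\sum_{j=1}^mW_j(Y_j,i_j)$, where $i_j$ is the vector of currents of actuator $j$. The range is a product of nondegenerate intervals $\cY_j$ and connected sets $\cI_j$. Each actuator has a \emph{sensing coil}, whose current $y_j$ is a component of $i_j$, such that on the range
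\[
0<\underline y\le y_j\le\bar y,\qquad \frac{\partial^2W_j}{\partial Y_j\,\partial y_j}>0 .
\]

A single magnet is such an actuator, and so is a pair of opposed magnets. Let $[\underline k_j,\bar k_j]$ be the set of values of $\partial^2W_j/\partial Y_j^2$ on the range. This derivative is the usual negative stiffness at constant current.

\noindent\textbf{Assumption A2} (static test). For every $k=\diag(k_j)$ with $k_j\in[\underline k_j,\bar k_j]$,
\[
\det(K-C^\top kC)\ne0 .
\]

\begin{rem}
The determinant is affine in each $k_j$. Hence A2 holds if and only if it has the same strict sign at the $2^m$ vertices of the box. If $K$ is symmetric, the eigenvalues are monotone in $k$ and two vertices suffice: $K-C^\top\underline kC$ and $K-C^\top\bar kC$ must be nonsingular and have equally many negative eigenvalues.
\end{rem}

\begin{rem}
The levitated ball has $n=m=1$, $K=0$ and $W$ proportional to $i^2/(Y_0-Y)$, where $Y_0$ is the position of the magnet. It satisfies A1 and A2 on every compact rectangle with $Y<Y_0$ and $i>0$. For a spring-loaded armature, A2 says that the range contains no point where the spring stiffness equals the negative magnetic stiffness.
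\end{rem}

\section{State Observer for Single-Axis Actuators}
\label{sec3}

We build the observer in four steps under A1 and A2, and then prove that the test is necessary. In this section and the next, $\lambda$, $u$ and $R$ refer to the $m$ sensing coils, so that $\dot\lambda=u-Ry$.

\subsection{Regression model for the flux}

For fixed $i_j$, the pair $(\lambda_j,F_j)$ is a function of $Y_j\in\cY_j$. We extend it to all real $Y_j$ by prescribing its derivative. Over a unit distance beyond each end of $\cY_j$, the derivative passes linearly from its boundary value to $(1,\underline k_j)$. Further out it keeps that value.

By A1, the extended map $Y_j\mapsto\lambda_j$ is an increasing diffeomorphism of $\rea$. Inverting it gives a known function $\varphi_j$ such that
\[
\col(Y_j,F_j)=\varphi_j(\lambda_j,i_j).
\]
Its derivative $\varphi_j':=\partial\varphi_j/\partial\lambda_j$ is Lipschitz and equals $\col(1,\underline k_j)$ outside a bounded interval independent of $i_j$. For some $0<\underline s\le\bar s$, it takes its values in
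\[
\cT_j:=\{\col(s,s'):\ \underline s\le s\le\bar s,\ \ \underline k_js\le s'\le\bar k_js\},
\]
which is compact and convex.

By A2, the matrix $\col(C,K)$ has rank $n$. Choose $N=[N_1\ \ N_2]\in\rea^{m\times(m+n)}$ with orthonormal rows, whose kernel is the range of $\col(C,K)$. Let $Q_j\in\rea^{m\times2}$ consist of the $j$-th columns of $N_1$ and of $N_2C^\top$, and set
\[
r(\lambda,i):=\sum_{j=1}^mQ_j\varphi_j(\lambda_j,i_j).
\]
Along an admissible motion $r=N_1Cq+N_2C^\top F$. Since $N_1C+N_2K=0$, the balance \eqref{bal} gives the regression
\begin{equation}
\label{reg}
r(\lambda,i)+N_2f=N_2\dot p .
\end{equation}

The observer will store time averages of the slopes $\varphi'_j$ in a finite table. Fix a step $h>0$ and a positive integer $\ell$. A \emph{table} $\theta$ is a family of vectors $\theta_{jl}\in\cT_j$, with $1\le j\le m$ and $-\ell\le l<\ell$. Put $\theta_j(\tau):=\theta_{jl}$ on $[lh,(l+1)h)$, and $\theta_j(\tau):=\col(1,\underline k_j)$ outside these cells. Define
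\[
\cG_\theta(\eta):=\sum_{j=1}^mQ_j\int_0^{\eta_j}\theta_j(\tau)\,d\tau,\qquad\eta\in\rea^m .
\]
For $\hat\lambda\in\rea^m$ and $i\in\cI$, the instantaneous table is $\theta^0_{jl}:=\varphi_j'(\hat\lambda_j+lh,i_j)$.

\begin{lem}
\label{lem1}
There are $c_1,c_2>0$, independent of $h$, $\ell$ and $\theta$, such that $\cG_\theta$ is a bijection of $\rea^m$ and
\begin{equation}
\label{bilip}
c_1^{-1}|\eta-\eta'|\le|\cG_\theta(\eta)-\cG_\theta(\eta')|\le c_2|\eta-\eta'| .
\end{equation}
Moreover, $h$ and $\ell$ can be chosen so that, for all $\hat\lambda,\eta\in\rea^m$ and $i\in\cI$,
\begin{equation}
\label{approx}
|r(\hat\lambda+\eta,i)-r(\hat\lambda,i)-\cG_{\theta^0}(\eta)|\le\frac{|\eta|}{8c_1}.
\end{equation}
\end{lem}

\begin{pf}
By convexity, the mean of $\theta_j$ between $\eta_j'$ and $\eta_j$ lies in $\cT_j$. If $\eta_j=\eta_j'$, take any point of $\cT_j$ instead. Write this vector as $\col(s_j,k_js_j)$. Then
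\[
\cG_\theta(\eta)-\cG_\theta(\eta')=(N_1+N_2C^\top k)\,\diag(s_j)\,(\eta-\eta'),
\]
with $s_j\in[\underline s,\bar s]$ and $k$ in the box of A2.

Suppose $(N_1+N_2C^\top k)v'=0$. Then $\col(v',C^\top kv')\in\ker N$, so $v'=Cv$ and $Kv=C^\top kCv$ for some $v$. By A2, $v=0$ and hence $v'=0$. The matrices above therefore form a compact set of nonsingular matrices, which proves \eqref{bilip}. The image of $\cG_\theta$ is closed by \eqref{bilip} and open by invariance of domain, so it is $\rea^m$.

The vector on the left of \eqref{approx} equals
\[
\sum_jQ_j\int_0^{\eta_j}\big[\varphi_j'(\hat\lambda_j+\tau,i_j)-\theta_j^0(\tau)\big]d\tau .
\]
On the cells, the integrand has norm at most $ch$. Outside them it equals $\varphi_j'-\col(1,\underline k_j)$, whose norm has a uniformly bounded integral over $\rea$. This second part occurs only if $|\eta_j|\ge\ell h$. The total is thus at most $c\,(h+1/(\ell h))|\eta|$. Take $h$ small and then $\ell$ large.
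\end{pf}

\subsection{Flux observer}

Fix $h$ and $\ell$ as in Lemma~\ref{lem1}. Given a gain $\epsilon>0$ and a locally bounded estimate $\hat p$ of the momentum, put $\gamma:=\epsilon/(8c_1c_2)$ and define
\begin{equation}
\label{obs}
\begin{aligned}
\dot{\hat\lambda}&=u-Ry+\gamma\eta,\qquad \eta:=\cG_\theta^{-1}(\epsilon N_2\hat p-\sigma),\\
\dot\sigma&=\epsilon\big[r(\hat\lambda,i)+N_2f+\epsilon N_2\hat p-\sigma\big],\\
\dot\theta&=\epsilon(\theta^0-\theta).
\end{aligned}
\end{equation}
The initial values of $\hat\lambda,\sigma\in\rea^m$ are arbitrary, and $\theta(0)$ is any table. The vector $\eta$ is the flux correction that makes the averaged regression hold.

\begin{prop}
\label{pro1}
Let A1 and A2 hold, and define
\begin{gather*}
e:=\hat\lambda-\lambda,\qquad z:=\sigma-\epsilon N_2p+\cG_\theta(-e),\\
V_0:=|e|+\frac{|z|}{4c_2},\qquad \nu:=|d_f|+\epsilon|\hat p-p| .
\end{gather*}
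For every $\epsilon>0$, the solution of \eqref{obs} exists as long as the motion is admissible, and
\begin{equation}
\label{iss0}
\dot V_0\le-\tfrac12\gamma V_0+4\gamma c_1\nu+2|d_u| .
\end{equation}
\end{prop}

\begin{pf}
The sets $\cT_j$ are convex, so $\theta$ remains a table. By \eqref{bilip}, the right-hand side of \eqref{obs} is locally Lipschitz and has linear growth. Solutions are therefore unique and do not escape.

We have $\cG_\theta(-e)-\cG_\theta(\eta)=z-\epsilon N_2(\hat p-p)$ and $|N_2|\le1$. Hence $|\eta+e|\le c_1(|z|+\nu)$. Since $\dot e=-\gamma e+\gamma(\eta+e)+d_u$,
\begin{align}
\tfrac{d}{dt}|e|&\le-\gamma|e|+\gamma c_1(|z|+\nu)+|d_u|,\label{de1}\\
|\dot e|&\le\gamma|e|+\gamma c_1(|z|+\nu)+|d_u|.\label{de2}
\end{align}

The map $\cG_\theta(\eta)$ is affine in $\theta$ and $c_2$-Lipschitz in $\eta$. Thus
\[
\tfrac{d}{dt}\cG_\theta(-e)=\epsilon\big[\cG_{\theta^0}(-e)-\cG_\theta(-e)\big]+\delta_z,\quad|\delta_z|\le c_2|\dot e| .
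\]
Together with \eqref{reg} and \eqref{obs}, this gives
\begin{align*}
\dot z={}&-\epsilon z+\epsilon N_2\big[d_f+\epsilon(\hat p-p)\big]+\delta_z\\
&+\epsilon\big[r(\hat\lambda,i)+\cG_{\theta^0}(-e)-r(\lambda,i)\big].
\end{align*}
The last bracket has norm at most $|e|/(8c_1)$, by \eqref{approx} with $\eta=-e$. Using $\epsilon=8c_1c_2\gamma$, we obtain
\[
\frac{1}{4c_2}\frac{d}{dt}|z|\le-2\gamma c_1|z|+\frac\gamma4|e|+2\gamma c_1\nu+\frac14|\dot e| .
\]
Insert \eqref{de2} and add \eqref{de1}:
\[
\dot V_0\le-\tfrac12\gamma|e|-\tfrac34\gamma c_1|z|+\tfrac{13}4\gamma c_1\nu+\tfrac54|d_u| .
\]
This implies \eqref{iss0}, because $c_1c_2\ge1$.
\end{pf}

\subsection{Resistance estimation}

If $R$ is unknown, replace it in \eqref{obs} by $\hat R=\diag(\hat R_j)$, where
\begin{equation}
\label{res}
\hat R_j:=\rho_j-\gamma_R\hat\lambda_j,\qquad\dot\rho_j=\gamma_R(u_j-\hat R_jy_j),
\end{equation}
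and $\gamma_R:=\gamma\underline y/(24\bar y^2)$. In that case define
\[
b_j:=\rho_j-\gamma_R\lambda_j-R_j,\qquad V:=V_0+\frac{4\bar y}{\gamma_R\underline y}|b| .
\]
If $R$ is known, put $V:=V_0$.

\begin{prop}
\label{pro2}
Let A1 and A2 hold. In both cases there are $a,c>0$, independent of $\epsilon$, such that along admissible motions
\begin{equation}
\label{iss}
\dot V\le-a\epsilon V+c\big(\epsilon^2|\hat p-p|+\epsilon|d_f|+|d_u|\big).
\end{equation}
\end{prop}

\begin{pf}
For known $R$ this is \eqref{iss0}. Otherwise $\hat R_j-R_j=b_j-\gamma_Re_j$, and
\[
\dot b_j=-\gamma_Ry_jb_j+\gamma_R^2y_je_j+\gamma_Rd_{uj}.
\]
Hence $\frac d{dt}|b|\le-\gamma_R\underline y|b|+\gamma_R^2\bar yV_0+\gamma_R|d_u|$. The resistance error acts in \eqref{obs} as an extra voltage error, of norm at most $\bar y(|b|+\gamma_RV_0)$. By \eqref{iss0},
\begin{align*}
\dot V\le{}&-\Big[\frac\gamma2-\gamma_R\Big(2\bar y+\frac{4\bar y^2}{\underline y}\Big)\Big]V_0-2\bar y|b|\\
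&+4\gamma c_1\nu+c|d_u| .
\end{align*}
The bracket is at least $\gamma/4$. So the first line is at most $-\frac12\gamma_R\underline yV$, and $\gamma_R$ is proportional to $\epsilon$.
\end{pf}

\subsection{Position and speed observer}

Displacements and forces are estimated by
\begin{equation}
\label{yhat}
\col(\hat Y_j,\hat F_j):=\varphi_j(\hat\lambda_j,i_j).
\end{equation}
Their errors are at most $c|e|\le cV$. If $(H,A)$ is detectable, choose $L$ with $A-LH$ Hurwitz and add
\begin{equation}
\label{luen}
\dot{\hat\xi}=A\hat\xi+B(C^\top\hat F+f)+L(\hat Y-H\hat\xi).
\end{equation}
We write $\tilde\xi:=\hat\xi-\xi$.

\begin{prop}
\label{pro3}
Let A1 and A2 hold. Consider \eqref{obs} and \eqref{yhat}, with or without \eqref{res}, along any admissible motion on $[0,\infty)$.
\begin{itemize}
\item[(i)] If $\hat p=0$ and $d=0$, then
\[
\limsup_{t\to\infty}|\hat Y-Y|\le c\,\epsilon\limsup_{t\to\infty}|p|,
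\]
with $c$ independent of $\epsilon$, $M$, $D$, $E$ and $S$.
\item[(ii)] Let $(H,A)$ be detectable, and let $\hat p=P\hat\xi$ with $\hat\xi$ from \eqref{luen}. For every sufficiently small $\epsilon$ there are $a,c>0$ such that, for all initial conditions,
\[
V(t)+|\tilde\xi(t)|\le c\,\mathrm e^{-at}\big(V(0)+|\tilde\xi(0)|\big)+c\|d\|_\infty .
\]
In particular, for $d=0$ the estimates of the state and of the resistances of the sensing coils converge exponentially.
\end{itemize}
\end{prop}

\begin{pf}
Claim (i) follows by integrating \eqref{iss}. For (ii), note that
\[
\dot{\tilde\xi}=(A-LH)\tilde\xi+BC^\top(\hat F-F)+Bd_f+L(\hat Y-Y).
\]
A multiple $U$ of the square root of a quadratic Lyapunov function for $A-LH$ is a norm of $\tilde\xi$ and satisfies
\[
\dot U\le-|\tilde\xi|+c(V+|d_f|),
\]
with $c$ independent of $\epsilon$. For $\epsilon\le1$, \eqref{iss} gives
\begin{equation}
\label{small}
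\begin{aligned}
\tfrac d{dt}(V+\epsilon^{3/2}U)\le{}&-(a\epsilon-c\epsilon^{3/2})V\\
&-(\epsilon^{3/2}-c\epsilon^2)|\tilde\xi|+c|d| .
\end{aligned}
\end{equation}
Both parentheses are positive for small $\epsilon$, and the claim follows.
\end{pf}

\begin{rem}
The only mechanical equation used in (i) is \eqref{bal}. Any further unknown force with a bounded time integral can be absorbed into $p$.
\end{rem}

\subsection{Necessity of the static test}

We can now state the main result.

\begin{prop}
\label{pro4}
Let A1 hold and let $C$ have rank $m$. The following are equivalent.
\begin{itemize}
\item[(i)] A robust observer exists.
\item[(ii)] At every equilibrium, the linearization of \eqref{mech}, \eqref{elec} with output $i$ is detectable.
\item[(iii)] The pair $(H,A)$ is detectable and A2 holds.
\item[(iv)] There is a finite-dimensional, time-invariant robust observer that does not use $R$ and is globally exponentially convergent along admissible motions.
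\end{itemize}
\end{prop}

\begin{pf}
Proposition~\ref{pro3} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is trivial. Since $C$ is onto, every point of the range is attained at an equilibrium, with $w=0$ and $f=Kq-C^\top F$. Hence every $k$ in the box of A2 is the magnetic stiffness at some equilibrium.

(i)$\Rightarrow$(iii). If $(H,A)$ is not detectable, add a non-decaying unobservable solution of $\dot\xi=A\xi$ to an equilibrium. The new motion is admissible and produces the same signals, which contradicts \eqref{robust}.

Now suppose that $(K-C^\top kC)v=0$ with $|v|=1$, where $k$ is the stiffness at $(Y^0,i^0)$. For small $s>0$ choose $q_s$ such that $Cq_s$ and $C(q_s+sv)$ lie in $\cY$, and $Cq_s\to Y^0$ as $s\to0$. This is possible because $C$ is onto and the intervals $\cY_j$ are nondegenerate.

With the current $i^0$, both $q_s$ and $q_s+sv$ are equilibria, and they have the same voltages. Their loads differ by $s(K-C^\top kC)v+o(s)=o(s)$. The exact data of the first are thus data of the second with $\|d\|_\infty=o(s)$. Applying \eqref{robust} to both gives $s\le o(s)$, a contradiction.

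(ii)$\Leftrightarrow$(iii). Consider an unobservable mode of a linearization, with eigenvalue $\mu$ and mechanical part $\delta\xi$. Its currents vanish, so it is characterized by
\[
\mu\,\delta\xi=(A+BC^\top kH)\delta\xi,\qquad\mu\,\frac{\partial(\nabla_iW)}{\partial Y}H\delta\xi=0 .
\]
The matrix $\partial(\nabla_iW)/\partial Y$ is injective by A1. For $\mu\ne0$ these modes are therefore exactly the unobservable modes of $(H,A)$. For $\mu=0$ they are the vectors $\col(v,0,0)$ with $(K-C^\top kC)v=0$, and they include any unobservable zero mode of $(H,A)$. The equivalence follows.
\end{pf}

\begin{cor}
\label{cor1}
Let A1 hold with all $\underline k_j>0$. Let $K$ be symmetric, and let $C$ map $\ker K$ bijectively onto $\rea^m$. Then A2 holds, so a robust observer exists if and only if $(H,A)$ is detectable.
\end{cor}

\begin{pf}
Let $Kv=C^\top kCv$. Taking inner products with $\ker K$ shows that $kCv$ is orthogonal to $C\ker K=\rea^m$. Hence $Cv=0$, then $Kv=0$, and so $v=0$.
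\end{pf}

The hypothesis on $K$ and $C$ describes a free elastic body with one actuator for each rigid mode, such as a rotor on five bearing axes. At any constant speed, and with any number of flexible modes, such a rotor has a global sensorless observer whenever it has an observer based on position sensors at the bearings.

\section{Sensorless Controller}
\label{sec4}

Let $f$ be constant and $w$ absent. Suppose that a $C^1$ controller, possibly dynamic, computes all the voltages from $Y$ and $i$. Let $x$ collect $q$, $\dot q$, $i$ and the controller state. Assume that the closed loop has an exponentially stable equilibrium $x_\star$, with $(Y_\star,i_\star)$ in the interior of the range. Let $\mathcal K$ be a compact set of initial states whose trajectories stay in that interior and converge to $x_\star$.

We leave the controller as it is and feed it $\hat Y$ in place of $Y$. The signal $\hat Y$ comes from \eqref{obs} and \eqref{yhat} with $\hat p=0$, with or without \eqref{res}. This estimator uses neither $M$ nor $D$.

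\begin{prop}
\label{pro5}
Let A1 and A2 hold and $d=0$. For every $\varrho>0$ there are $\epsilon_0,\delta>0$ such that the following holds for $0<\epsilon\le\epsilon_0$.
\begin{itemize}
\item[(i)] The sensorless loop has an exponentially stable equilibrium with $x=x_\star$ and $e=0$.
\item[(ii)] Let $x(0)\in\mathcal K$, $\sigma(0)=0$ and
\[
|e(0)|+\epsilon^{-1}|\hat R(0)-R|\le\delta,
\]
where the second term is absent if $R$ is known. Then the motion is admissible, stays within $\varrho$ of the trajectory obtained with position sensors, and converges exponentially to $x_\star$.
\end{itemize}
\end{prop}

\begin{pf}
Let $p_\star:=Dq_\star$. The shift $\sigma\mapsto\sigma+\epsilon N_2p_\star$ turns \eqref{obs} with $\hat p=0$ into \eqref{obs} with $\hat p=p_\star$. We define $V$ after this shift. Then \eqref{iss} holds with $|\hat p-p|\le c|x-x_\star|$.

The plant and the controller obey $\dot x=\mathcal F(x,\tilde Y)$, where $\tilde Y:=\hat Y-Y$ and $\mathcal F$ is $C^1$ and independent of $\epsilon$. By exponential stability, $\partial_x\mathcal F(x_\star,0)$ is Hurwitz. So there is a norm $U$ of $x-x_\star$ such that, near $(x_\star,0)$,
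\begin{equation}
\label{loc}
\dot U\le-|x-x_\star|+c|\tilde Y| .
\end{equation}
Since $|\tilde Y|\le cV$, inequality \eqref{small} holds there with $x-x_\star$ in place of $\tilde\xi$. This gives exponential stability in $x$, $e$, $z$ and $b$, hence in $\hat\lambda$, $\sigma$ and $\rho$. The table is a stable filter of a Lipschitz function of $(\hat\lambda,i)$. This proves (i).

For (ii), call the trajectories with $\tilde Y=0$ nominal. By compactness, those starting in $\mathcal K$ enter any given sublevel set of $U$ within a common time. Together with $x_\star$ they form a compact set in the interior of the range. Shrink $\varrho$ so that any curve within $\varrho$ of one of them stays in the range, and eventually stays where \eqref{loc} holds.

Apply Gronwall's inequality up to the entrance time into a small sublevel set, and \eqref{loc} afterwards. This yields a $\delta_1>0$, independent of $\epsilon$, such that $x$ stays within $\varrho$ of its nominal trajectory as long as $|\tilde Y|\le\delta_1$.

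During that time $|\hat p-p|\le c$, so \eqref{iss} gives $V(t)\le V(0)+c\epsilon$. The initial conditions give $V(0)\le c(\delta+\epsilon)$. For small $\delta$ and $\epsilon_0$ we obtain $|\tilde Y|\le\delta_1/2$, so the bound $\delta_1$ is never reached. Exponential convergence follows from \eqref{small}.
\end{pf}

\begin{rem}
Without permanent magnets, the fluxes vanish when the currents do. The initial flux needed in (ii) can then be obtained by integrating $u-Ry$ while the bias is switched on.
\end{rem}

\section{Coupled Windings and the Spin Threshold}
\label{sec5}

We now drop A1 and A2, and let a winding respond to several coordinates. In this section $\lambda$ and $u$ refer to all coils, and $R$ is known.

\noindent\textbf{Assumption A3} (rigid rotor). We have $C=I$, the signal $w$ is absent, and $\cY$ is convex. There are $\beta,\kappa>0$ such that, on the range and for all $v\in\rea^n$,
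\begin{gather}
|\nabla_iW(q,i)-\nabla_iW(q',i)|\ge\beta|q-q'|,\label{bias}\\
v^\top\big(\nabla_Y^2W(q,i)-K\big)v\ge\kappa\,v^\top Mv .\label{stiff}
\end{gather}

The first inequality says that flux and current determine the position. The second bounds the net negative stiffness from below. The gyroscopic rate, which is proportional to the spin, is
\[
g:=\tfrac12\big|M^{-1/2}(D-D^\top)M^{-1/2}\big| .
\]

For the negative result we use a pivoted rotor in a radial bearing with two polyphase windings. With $q,i_1,i_2\in\mathbb C\simeq\rea^2$, the normalized model is
\begin{equation}
\label{ex}
\begin{aligned}
&\ddot q-\jmath g\dot q=F+f,\\
&W=\tfrac12\big(1+\tfrac12|q|^2\big)|i|^2+\tfrac12\mathrm{Re}(\bar q\,i_1i_2).
\end{aligned}
\end{equation}
Its range is $|q|\le\frac14$ and $2\kappa\le|i|^2\le4\kappa$. To second order in the eccentricity, $W$ is the co-energy of a smooth air gap with a four-pole and a six-pole winding. Windings whose numbers of pole pairs differ by one are the standard arrangement in bearingless drives \citep{CHI}.

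\begin{prop}
\label{pro6}
\begin{itemize}
\item[(i)] If A3 holds and $g<2\sqrt\kappa$, there is a robust observer that is globally exponentially convergent along admissible motions. It stores the measurements over a window of fixed length.
\item[(ii)] For all $\kappa>0$ and $g\ge0$, the model \eqref{ex} satisfies A3 and has an observable linearization at every equilibrium. If $g\ge2\sqrt\kappa$, no estimator converges along all its admissible motions, even with $d=0$.
\end{itemize}
\end{prop}

\begin{pf}
Claim (i) is proved in the Appendix. For (ii), compute $F=\frac12|i|^2q+\frac12i_1i_2$ and
\begin{align*}
\lambda_1&=\big(1+\tfrac12|q|^2\big)i_1+\tfrac12q\,\bar i_2,\\
\lambda_2&=\big(1+\tfrac12|q|^2\big)i_2+\tfrac12q\,\bar i_1 .
\end{align*}
The stiffness is $\frac12|i|^2I\ge\kappa I$, which is \eqref{stiff}. On the range, $\big||q|^2-|q'|^2\big|\le\frac12|q-q'|$. So the fluxes at $q$ and $q'$ differ by at least $\frac14|i||q-q'|$, which gives \eqref{bias}.

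As in the proof of Proposition~\ref{pro4}, an unobservable mode with eigenvalue $\mu$ satisfies $\mu\,\delta q=0$. If $\mu=0$, it also satisfies $|i|^2\delta q=0$. In both cases the mode vanishes, so the linearizations are observable.

Let $g\ge2\sqrt\kappa$, and let $\omega$ be a real root of $g\omega-\omega^2=\kappa$. For $0<q_0\le\frac14$ and any phase $\phi$, take $f=0$ and
\begin{equation}
\label{ghost}
i_1=\sqrt{2\kappa}\,\mathrm e^{\jmath\omega t},\quad i_2=0,\quad q=q_0\,\mathrm e^{\jmath(\omega t-\phi)} .
\end{equation}
Then $F=\kappa q=\ddot q-\jmath g\dot q$, so this is an admissible motion. The flux $\lambda_2$ is constant, hence $u_2=0$. The flux $\lambda_1$ does not depend on $\phi$, hence neither does $u_1$. All these motions thus have the same voltages, currents and load. Those with phases $\phi$ and $\phi+\pi$ remain at distance $2q_0$ forever.
\end{pf}

\begin{rem}
The bound cannot be improved by assuming isotropic damping. Let $g>2\sqrt\kappa$. Add $d_0\dot q$ to the left side of \eqref{ex}, and add $\frac\alpha2[\mathrm{Re}(\bar qi_1)]^2$ to $W$. For $\alpha>0$ this term is convex and quadratic in $q$, so A3 holds with the same $\kappa$ on a smaller disc. Choose $\alpha>0$ and $\phi$ such that
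\[
g^2/4-\kappa+\jmath d_0g/2=2\kappa\alpha\cos\phi\;\mathrm e^{\jmath\phi}.
\]
Then \eqref{ghost} with $\omega=g/2$ is again a motion. So is its image under $q\mapsto-q$, and the two have the same terminal signals.
\end{rem}

\begin{rem}
Rigidity cannot be dropped from (i). Set $g=0$ in \eqref{ex} and attach a second unit mass to the rotor by a unit spring. The equation for $\omega$ becomes $\omega^2/(\omega^2-1)-\omega^2=\kappa$. It has a root $\omega>1$ for every $\kappa$, so the motions \eqref{ghost} occur even without spin. With single-axis actuators this is excluded by Corollary~\ref{cor1}.
\end{rem}

\section{Conclusions and Future Research}
\label{sec6}

Consider a linear structure with known non-harmonic load, held by biased single-axis actuators on independent coordinates. Global sensorless observation on a compact range requires exactly one condition more than observation with position sensors, and that condition is static. With coupled windings, spin and flexibility can hide whirling motions that no linearization at an equilibrium reveals. For rigid rotors satisfying A3, this cannot happen below $g=2\sqrt\kappa$, and it can happen from that value on.

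Some questions remain open.
\begin{itemize}
\item The results are analytical, and no simulations or experiments are reported. By \eqref{iss}, a voltage offset produces a flux error bounded by a multiple of $1/\epsilon$. The best choice of $\epsilon$ and of the table size has not been studied.
\item Proposition~\ref{pro5} needs a small initial estimation error. With a large one the body may leave the range before the observer converges.
\item For redundant actuators, where $C$ has rank below $m$, Proposition~\ref{pro3} still applies. We have not shown that A2 is necessary there.
\item The spin threshold is sharp over the class A3. A particular coupled bearing may admit an observer beyond it.
\item Eddy currents and hysteresis are not part of the model.
\end{itemize}

\appendix
\section{Proof of Proposition~\ref{pro6}(i)}

\emph{Between resets.} By \eqref{bias}, the position is a Lipschitz function of $(\lambda,i)$ on the image of the range. Extend each component to a globally Lipschitz function and project the result onto $\cY$. Call this map $X$, and put
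\[
\hat Y:=X(\hat\lambda,i),\qquad\hat F:=\nabla_YW(\hat Y,i).
\]
Their errors are at most $c|e|$, where $e:=\hat\lambda-\lambda$. Since $C=I$, the pair $(H,A)$ is observable. Generate $\hat\xi=\col(\hat q,\hat v)$ by \eqref{luen}.

Fix $T\ge1$ and $t_l:=lT$. Between these instants let $\dot{\hat\lambda}=u-Ri$. Let $e_l$ be the flux error just after $t_l$, and $\tilde\xi_l:=\tilde\xi(t_l)$. Below, $a$ and $c$ do not depend on $T$, while $c_T$ may. On the window from $t_l$ to $t_{l+1}$ we have $|e(t)-e_l|\le T\|d\|_\infty$, and
\begin{equation}
\label{a1}
|\tilde\xi(t)|\le c\,\mathrm e^{-a(t-t_l)}|\tilde\xi_l|+c|e_l|+c_T\|d\|_\infty .
\end{equation}

\emph{Reconstruction of the path from the currents.} Let $\mathcal C$ be the closed convex set of paths in the Sobolev space $H^1(t_l,t_{l+1})$ with values in $\cY$. For $\zeta\in\mathcal C$ and $\psi\in H^1$, define
\begin{align*}
\langle\cA\zeta,\psi\rangle:={}&\int\dot\psi^\top M\dot\zeta\,dt-\big[\psi^\top M\hat v\big]_{t_l}^{t_{l+1}}\\
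&+\int\psi^\top\big(\nabla_YW(\zeta,i)-K\zeta-D\dot\zeta+f\big)dt\\
&+|D|\sum_{t\in\{t_l,t_{l+1}\}}\psi^\top(\zeta-\hat q).
\end{align*}
The integrals run over the window. The operator $\cA$ is Lipschitz and uses only available signals.

Let $\zeta,\zeta'\in\mathcal C$ and $\psi=\zeta-\zeta'$, and write $|v|_M^2:=v^\top Mv$. In $\langle\cA\zeta-\cA\zeta',\psi\rangle$, the symmetric part of $D$ contributes $-\frac12[\psi^\top D\psi]_{t_l}^{t_{l+1}}$. This is dominated by the sum over the endpoints. By \eqref{stiff} and the convexity of $\cY$,
\begin{align*}
\langle\cA\zeta-\cA\zeta',\psi\rangle&\ge\int\big(|\dot\psi|_M^2+\kappa|\psi|_M^2-g|\psi|_M|\dot\psi|_M\big)dt\\
&\ge\Big(1-\frac g{2\sqrt\kappa}\Big)\int\big(|\dot\psi|_M^2+\kappa|\psi|_M^2\big)dt\\
&\ge a\|\psi\|_{H^1}^2 .
\end{align*}

Let $\Pi$ be the projection onto $\mathcal C$ in $H^1$. Since $\cA$ is Lipschitz and strongly monotone, $\zeta\mapsto\Pi(\zeta-\tau\cA\zeta)$ is a contraction for small $\tau>0$. This is the standard argument for variational inequalities. From now on $\zeta$ denotes the fixed point. It satisfies $\langle\cA\zeta,\zeta-\zeta'\rangle\le0$ for all $\zeta'\in\mathcal C$.

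The true path $q$ belongs to $\mathcal C$. Integration by parts and \eqref{mech} give
\begin{align*}
\langle\cA q,\psi\rangle={}&\big[\psi^\top M(\dot q-\hat v)\big]_{t_l}^{t_{l+1}}+\int\psi^\top d_f\,dt\\
&+|D|\sum_{t\in\{t_l,t_{l+1}\}}\psi^\top(q-\hat q).
\end{align*}
For $T\ge1$ we have $\sup|\psi|\le c\|\psi\|_{H^1}$. Moreover,
\[
a\|\zeta-q\|_{H^1}^2\le\langle\cA\zeta-\cA q,\zeta-q\rangle\le-\langle\cA q,\zeta-q\rangle .
\]
It follows that
\begin{equation}
\label{a2}
\|\zeta-q\|_{H^1}\le c\big(|\tilde\xi_l|+|\tilde\xi_{l+1}|\big)+c_T\|d\|_\infty .
\end{equation}

\emph{Reset.} At time $t_{l+1}$, add to $\hat\lambda$ the mean of $\nabla_iW(\zeta,i)-\hat\lambda$ over the window. Then
\begin{align*}
e_{l+1}={}&e(t_{l+1}^-)-\frac1T\int e\,dt\\
&+\frac1T\int\big(\nabla_iW(\zeta,i)-\nabla_iW(q,i)\big)dt .
\end{align*}
The first line has norm at most $T\|d\|_\infty$. The Cauchy--Schwarz inequality and \eqref{a2} yield
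\[
|e_{l+1}|\le cT^{-1/2}\big(|\tilde\xi_l|+|\tilde\xi_{l+1}|\big)+c_T\|d\|_\infty .
\]
Combining this with \eqref{a1}, we obtain, componentwise,
\[
\begin{bmatrix}|e_{l+1}|\\|\tilde\xi_{l+1}|\end{bmatrix}
\le c\begin{bmatrix}T^{-1/2}&T^{-1/2}\\1&\mathrm e^{-aT}\end{bmatrix}
\begin{bmatrix}|e_l|\\|\tilde\xi_l|\end{bmatrix}
+c_T\|d\|_\infty\begin{bmatrix}1\\1\end{bmatrix}.
\]
As $T\to\infty$, the coefficient matrix tends to a nilpotent one. Fix $T$ so that its spectral radius is less than one. The errors at the instants $t_l$ then decay geometrically, up to a multiple of $\|d\|_\infty$. The bound on $e(t)-e_l$ and \eqref{a1} extend this to all times. \hfill$\square$

\end{document}
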